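\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Insider Trading with Penalties in the Rochet--Vila Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-period model of Rochet and Vila (1994), in which the insider observes the noise trade, when she faces a penalty that is non-decreasing in the size of her order. The penalty need not be convex, continuous or symmetric.

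We prove that for every such penalty there is exactly one equilibrium with a non-decreasing price function. We assume that orders are bounded, that noise and fundamental are independent, that the noise is log-concave and the fundamental strictly log-concave, and that a tail condition holds. The tail condition is met by the Gaussian model, by every bounded fundamental, and by Laplace or logistic noise. No bound on orders is needed when noise and fundamental are both bounded.

The variational principle behind the Rochet--Vila theorem does not survive penalties, and we replace it by a comparison principle. Some assumption on the distributions is now unavoidable: without log-concavity, a flat fine and a position limit can produce several equilibria.
\end{abstract}

\section{Introduction}

This paper proves existence and uniqueness of a monotone equilibrium under arbitrary insider trading penalties, for a non-parametric class of distributions that contains the Gaussian one. We work in the variant of \citet{Kyle} due to \citet{RV}, where the insider sees the noise traders' demand before she trades. A regulator who wishes to rank penalties needs a result of this kind, because otherwise a penalty does not determine an outcome.

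Without penalties the model is well understood. \citet{RV} prove existence and uniqueness when noise and fundamental have a continuous density with compact support. \citet{KX} extend the theorem to a class containing every density with finite second moments. Both proofs rest on the fact that the equilibrium price function minimises the insider's expected profit.

\citet{CCG} point out that this property is lost once trading is penalised, and they doubt that the Rochet--Vila theorem can be extended (Section~1 of the 2018 version). They turn to Kyle's own model, in which the insider does not see the noise. There they obtain existence and uniqueness for every penalty, among bounded non-decreasing strategies, when noise and fundamental are both uniform. \citet{Cetin} treats non-uniform fundamentals in continuous time, with a quadratic penalty. In the one-period Gaussian Kyle model, uniqueness without any penalty was settled only recently, by \citet{MT}, after partial results of \citet{MMT}.

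We show that the Rochet--Vila theorem does extend to all penalties, at the price of log-concavity. Theorem~\ref{thm:main} requires independent log-concave noise and fundamental, strict log-concavity of the fundamental, and a tail condition (Assumption~\ref{ass}). Uniqueness is among non-decreasing price functions. As in \citet{CCG}, orders are subject to a position limit. Here the limit is arbitrary, and it can be dropped when both variables are bounded. Section~\ref{sec:examples} shows that the doubt of these authors is justified in general: with penalties, no distribution-free uniqueness theorem holds.

The proof rests on two observations. First, along a non-decreasing price function, different levels of the aggregate order behave like gross substitutes: raising prices elsewhere can only raise the value of the asset relative to its price at a given level. Second, under log-concavity, shifting an equilibrium price function upwards or to the left makes the asset overpriced at every level. We then slide one equilibrium over another until they touch. The link between gross substitutes and uniqueness is classical \citep{ABH}. The sliding method \citep{BN} and regularisation by inf- and sup-convolutions \citep{LL,Jensen} come from elliptic equations. With a rough penalty there is no differential equation to evaluate at the point of contact, and we use two integral estimates in its place.

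We obtain no closed form for the equilibrium. Our uniqueness result does not cover a uniform fundamental, the Gaussian model with unlimited orders, or Kyle's information structure.

\section{The Model}

\subsection{The insider trader's problem}

An asset has fundamental value $v$, and noise traders demand $u$. These variables are independent, with densities $g$ and $f$ respectively, and $\E|v|<\infty$. Let $\cU=(u_-,u_+)$ and $\cV=(v_-,v_+)$ be the smallest open intervals that carry their laws, and let $\bar F(t)=\mathbb P(u>t)$.

A risk-neutral insider trader (IT) observes her \emph{type} $(u,v)$ and places an order $x\in[-a,a]$, where $0<a<\infty$. A competitive market maker observes the aggregate order $d=u+x$ and sets the price $P(d)$. We say that the IT \emph{lands} at $d$. Throughout, a \emph{price function} is a non-decreasing map $P:\R\to\R$.

\begin{definition}
A penalty is a lower semicontinuous function $C:[-a,a]\to[0,\infty)$ with $C(0)=0$ that is non-increasing on $[-a,0]$ and non-decreasing on $[0,a]$.
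\end{definition}

This class contains all the penalties of \citet{CCG}, and in particular the flat fines $K\I_{x\ne0}$ that are efficient in their model. The IT solves
\begin{equation}\label{eq:IT}
\max_{|x|\le a}\ x\,\bigl(v-P(u+x)\bigr)-C(x).
\end{equation}

\begin{definition}
An equilibrium of the game $\mathcal R(C)$ is a measurable strategy $X(u,v)$ and a price function $P$ with $v_-\le P\le v_+$ such that, almost surely, $X$ solves \eqref{eq:IT} and $P(u+X)=\E[v\mid u+X]$.
\end{definition}

We identify two equilibria if their strategies agree almost surely and their price functions agree on $\cU$ outside a countable set.

\subsection{Admissible distributions}

\begin{assumption}\label{ass}
The densities $f$ and $g$ are log-concave, and $\log g$ is strictly concave on $\cV$. In addition, one of the following holds.
\begin{itemize}
\item[(a)] $v$ is bounded.
\item[(b)] $\log f$ is Lipschitz on $\R$.
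\item[(c)] $f=e^{-U}$ and $g=e^{-W}$ with $U,W\in C^2(\R)$, where $U''\le M$ and $m\le W''\le M$ for some constants $m,M>0$.
\end{itemize}
\end{assumption}

Case (c) contains the Gaussian model. Case (b) contains Laplace and logistic noise. Case (a) allows any log-concave noise, for instance uniform or Gaussian.

We recall that a log-concave density is bounded, unimodal, continuous inside its support and has at most exponential tails. Convolution preserves log-concavity. Finally, a log-concave $g$ satisfies
\begin{equation}\label{eq:mlr}
g(y'+r)\,g(y)\le g(y+r)\,g(y')\qquad\text{for } y\le y',\ r\ge0 .
\end{equation}

The \emph{reflection} of the model changes the signs of $u$, $v$ and $x$, and replaces $P$ and $C$ by $-P(-\,\cdot)$ and $C(-\,\cdot)$. It preserves Assumption~\ref{ass}.

\section{Existence and uniqueness of equilibrium for $\mathcal R(C)$}

The purpose of this section is to prove the following result.

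\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every position limit $a$ and every penalty $C$, the game $\mathcal R(C)$ has exactly one equilibrium with a non-decreasing price function. If $u$ and $v$ are both bounded, the same holds with no position limit, for every penalty defined on $\R$.
\end{theorem}

\subsection{Analysis of the mispricing measure}

As in \citet{KX}, we work with the completed graph
\[
\Gamma_P=\{(d,p):\ P(d-)\le p\le P(d+)\}.
\]
Let a type $(u,v)\in\R^2$ choose any point $(d,p)\in\Gamma_P$ with $|d-u|\le a$, for the payoff $(d-u)(v-p)-C(d-u)$. The payoff is upper semicontinuous and the feasible set is compact, so the maximum $\pi_P(u,v)\ge0$ is attained. ``Almost every type'' refers to Lebesgue measure on $\R^2$.

\begin{lemma}\label{lem:br}
\begin{itemize}
\item[(i)] $\pi_P(u,v)$ is the supremum in \eqref{eq:IT}. The supremum is unchanged if countably many non-zero orders are excluded.
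\item[(ii)] Almost every type has a unique optimal point $z_P=(d_P,p_P)$. For fixed $u$, the function $\pi_P(u,\cdot)$ is convex, with derivative $d_P-u$.
\item[(iii)] At an optimal point, $v>p$ implies $u\le d$, and $v<p$ implies $u\ge d$. Almost every type with $d_P\ne u$ has $v\ne p_P$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take a feasible $(d,p)$ with $x=d-u>0$. An order $x'\in(0,x)$ has price at most $p$ and penalty at most $C(x)$. Let $x'\uparrow x$. Sales are symmetric.

(ii) The function $\pi_P(u,\cdot)$ is a supremum of affine functions, and every optimal order is a subgradient. So the optimal order is unique for all but countably many $v$. It determines the price, which is $P(d-)$ for a purchase, $P(d+)$ for a sale, and $P(u)$ if there is no trade and $P$ is continuous at $u$.

(iii) We have $(d-u)(v-p)\ge C(d-u)\ge0$. If $d\neq u$ and $v=p$, then not trading is a second optimal order.
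\end{proof}

\begin{definition}
The mispricing measure of $P$ is the locally finite signed measure on $\Gamma_P$ given by
\[
R_P(E)=\E\bigl[(v-p_P)\,\I_{z_P\in E}\bigr]\qquad\text{for bounded Borel } E\subset\R^2 .
\]
\end{definition}

\begin{lemma}\label{lem:eq}
A price function with $v_-\le P\le v_+$ belongs to an equilibrium if and only if $R_P=0$. In that case $u+X=d_P\in[u_-,u_+]$ almost surely.
\end{lemma}

\begin{proof}
In equilibrium, $(u+X,P(u+X))=z_P$ almost surely by Lemma~\ref{lem:br}, so $R_P=0$.

Conversely, let $R_P=0$. If $P$ jumps at $t$, a type with $u\ne t$ who lands at $t$ either buys at $(t,P(t-))$ or sells at $(t,P(t+))$. At each of these two points $v-p$ has a constant strict sign, by Lemma~\ref{lem:br}(iii), so they are chosen with probability zero. Hence $p_P=P(d_P)$ almost surely, and $(d_P-u,P)$ is an equilibrium. For the same reason $\{d_P>u_+\}$, which contains only buyers, and $\{d_P<u_-\}$, which contains only sellers, have probability zero.
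\end{proof}

\begin{lemma}\label{lem:stab}
Let $P_n\to P$ at the continuity points of $P$, let $C_n\to C$ at the continuity points of $C$ in $(-a,a)$, and let $f_n\to f$ in $L^1$. Denote by $z_n$ and $R_n$ the corresponding optimal points and mispricing measures. Then $z_n\to z_P$ for almost every type, and $\int\varphi\ud R_n\to\int\varphi\ud R_P$ for every continuous $\varphi$ with compact support.
\end{lemma}

\begin{proof}
Fix a type with a unique optimal point under $P$. The sequence $(z_n)$ is bounded, and by monotonicity its limit points lie on $\Gamma_P$. By Lemma~\ref{lem:br}(i), the lower limit of the optimal payoffs is at least $\pi_P$. If $x_n\to x$, then $\liminf C_n(x_n)\ge C(x)$, by monotonicity of $C_n$ and lower semicontinuity of $C$. So every limit point is optimal, and $z_n\to z_P$. The last claim follows by dominated convergence, as $|(v-p)\varphi(d,p)|$ is at most a constant times $1+|v|$.
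\end{proof}

\subsection{Two monotonicity properties}

The first property holds for all distributions.

\begin{lemma}\label{lem:contact}
If $P\le Q$, then $R_P\le R_Q$ as measures on $\Gamma_P\cap\Gamma_Q$.
\end{lemma}

\begin{proof}
Let $z=(d,p)\in\Gamma_P\cap\Gamma_Q$. Suppose that $z$ is optimal under $P$ for a type with $v>p$, so that $u\le d$. Under $Q$, any sale is executed at a price at most $p$ and loses money. Any purchase costs at least as much as under $P$. So $z$ is optimal under $Q$. Symmetrically, if $z$ is optimal under $Q$ for a type with $v<p$, it is optimal under $P$. On $\Gamma_P\cap\Gamma_Q$, passing from $P$ to $Q$ therefore adds types with $v>p$ and removes types with $v<p$.
\end{proof}

The second property concerns the shifts $P^{r,s}(d)=P(d+s)+r$, where $r,s\ge0$. The type $(u-s,v+r)$ faces under $P^{r,s}$ the same problem as $(u,v)$ under $P$. Writing $E^{r,s}=E+(-s,r)$, we get
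\begin{equation}\label{eq:shift0}
R_{P^{r,s}}(E^{r,s})=\iint_{\{z_P\in E\}}(v-p_P)\,f(u-s)\,g(v+r)\ud u\ud v .
\end{equation}

\begin{lemma}\label{lem:shift}
Let $f$ and $g$ be log-concave, and put $\ell(d,p)=\dfrac{f(d-s)\,g(p+r)}{f(d)\,g(p)}$. If $E$ is a Borel subset of a compact subset of $\cU\times\cV$, then
\[
R_{P^{r,s}}(E^{r,s})=\int_E\ell\ud R_P-\iint_{\{z_P\in E\}}|v-p_P|\,\bigl|f(u-s)g(v+r)-\ell(z_P)f(u)g(v)\bigr|\ud u\ud v .
\]
If $r=0$, this holds for any density $g$, with $\ell=f(d-s)/f(d)$ and with $\R$ in place of $\cV$.
\end{lemma}

\begin{proof}
If $v>p_P$, then $u\le d_P$, and \eqref{eq:mlr} applied to $f$ and to $g$ gives
\[
f(u-s)g(v+r)\le\ell(z_P)f(u)g(v).
\]
If $v<p_P$, then $u\ge d_P$ and the inequality is reversed. Insert this in \eqref{eq:shift0}.
\end{proof}

\subsubsection*{Intuition}

Suppose that aggregate orders took finitely many values, and let $P_1,P_2$ be equilibria with $\rho=\max(P_1-P_2)>0$. By Lemma~\ref{lem:shift}, the asset is overpriced under $P_2+\rho$, and strict log-concavity should make this strict. At a point where $P_1=P_2+\rho$, Lemma~\ref{lem:contact} shows that it is also overpriced under $P_1$, which is absurd. In our model the maximum need not be attained, and the points of contact may carry no mass. Section~\ref{sec:comp} deals with both difficulties.

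\subsection{Existence}

Existence does not require a log-concave fundamental.

\begin{proposition}\label{prop:exist}
Let $f$ be log-concave. If $f>0$ on $\R$, or if $v$ is bounded, then $\mathcal R(C)$ has an equilibrium. Its price function is locally bounded uniformly in $C$.
\end{proposition}

\begin{proof}
Assume first that $f>0$. We find a fixed point among bounded monotone graphs, and then show that monotonicity does not bind: no ironing in the sense of \citet{MR} occurs.

\medskip\noindent\emph{Step 1: a fixed point.} Fix $N>|\E v|$. Let $\mathcal Q$ be the set of non-decreasing $1$-Lipschitz maps $q:\R\to[-N,N]$. It is convex, and compact for locally uniform convergence. Each $q\in\mathcal Q$ parametrises the completed graph of a price function $P$ by $\tau\mapsto(\tau-q(\tau),q(\tau))$, as in \citet{Minty}. Put $T=d_P+p_P$ and
\[
\Phi(q,\tilde q)=\E\bigl[(v-p_P)\,\tilde q(T)\bigr].
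\]
Convergence in $\mathcal Q$ implies convergence of the price functions at continuity points. So $\Phi$ is continuous by Lemma~\ref{lem:stab}, and it is linear in $\tilde q$. The correspondence $q\mapsto\arg\max\Phi(q,\cdot)$ thus has a closed graph and non-empty convex values. On a compact convex subset of a locally convex space, such a correspondence has a fixed point \citep{Glicksberg}. Let $q$ be one.

The function $H(\tau)=\E[(v-p_P)\I_{T>\tau}]$ is bounded and right-continuous, has left limits, and satisfies $H(+\infty)=0$. Put $\omega_-=N+q(-\infty)$ and $\omega_+=N-q(+\infty)$. Then
\[
\Phi(q,q)=-NH(-\infty)+\omega_-H(-\infty)+\int q'H+\omega_+H(+\infty).
\]
For given $H$, the triple $(\omega_-,q',\omega_+)$ maximises this expression subject to $\omega_\pm\ge0$, $0\le q'\le1$ and $\omega_-+\int q'+\omega_+=2N$. Let $h\ge 0$ be the largest of $H(-\infty)$, $H(+\infty)$ and the essential supremum of $H$ on $\{q'<1\}$. Mass placed where $H<h$ could be moved profitably. Hence
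\begin{equation}\label{eq:bath}
q'=1\text{ a.e. on }\{H>h\},\qquad q'=0\text{ a.e. on }\{H<h\},\qquad \omega_\pm>0\Rightarrow H(\pm\infty)=h .
\end{equation}
In the next two steps we view $R_P$ as a measure in $\tau$.

\medskip\noindent\emph{Step 2: $H\le h$.} Suppose $H(\tau_0)>h$. Let $\tau_1=\inf\{\tau\le\tau_0: H>h\text{ on }[\tau,\tau_0]\}$, and choose $\tau_2>\tau_0$ with $H>h$ on $[\tau_0,\tau_2)$. By \eqref{eq:bath} the graph is vertical between $\tau_1$ and $\tau_2$, so $\tau_1$ is finite. No seller chooses a point below the top of a vertical segment. Thus $R_P\ge0$ on $[\tau_1,\tau_0]$, and both $H(\tau_1)$ and $H(\tau_1-)$ are at least $H(\tau_0)$. This contradicts the definition of $\tau_1$.

\medskip\noindent\emph{Step 3: $H\ge h$ on $\{|q|<N\}$.} Suppose $H(\tau_0)<h$ and $|q(\tau_0)|<N$. Let $\tau_1\le\tau_0$ and $\tau_2$ be the endpoints, possibly infinite, of the interval on which $q=q(\tau_0)$. By \eqref{eq:bath} we have $\tau_2>\tau_0$, $H(\tau_1-)\ge h$ and $H(\tau_2)\ge h$. Hence
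\begin{equation}\label{eq:wrong}
R_P([\tau_1,\tau_0])>0>R_P((\tau_0,\tau_2]).
\end{equation}
This interval is a horizontal segment of the graph. Let $E$ and its horizontal translate $E+s$, with $s>0$, be bounded subsets of the segment. Since $P\le P^{0,s}$, Lemmas~\ref{lem:contact} and~\ref{lem:shift} give
\[
R_P(E)\le R_{P^{0,s}}(E)\le\int_{E+s}\frac{f(d-s)}{f(d)}\ud R_P .
\]
The measure $\mu=R_P/f(d)$ therefore satisfies $\mu(E)\le\mu(E+s)$.

Since $\mu$ has only countably many atoms, it has none inside the segment. An atom at the left end is non-positive, and an atom at the right end is non-negative. Inside the segment, the distribution function of $\mu$ is continuous and midpoint convex, so $\mu$ has a non-decreasing density. By the first inequality in \eqref{eq:wrong}, this density is positive somewhere before $\tau_0$. It is then positive after $\tau_0$, which contradicts the second.

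\medskip\noindent\emph{Step 4: passage to the limit.} We have shown that $H=h$ on $\{|q|<N\}$, so $R_P$ vanishes on $\{|p|<N\}$. Let $(t,c)\in\Gamma_P$ with $|c|<N$. The event $\{T>t+c\}$ contains $\{u>t+a\}$, and $p_P\ge c$ on it. So
\[
0\le h\le\E(v-c)^+-\bar F(t+a)\,\E(c-v)^+ .
\]
The right-hand side decreases strictly in $c$. Its zero $\overline c(t)$ lies in $(\E v,v_+)$, is non-decreasing in $t$, and does not depend on $N$ or $C$. Thus $c\le\overline c(t)$.

We cannot have $q\equiv N$, as \eqref{eq:bath} would give $\E v-N=h\ge0$. So if $P(t)=N$, the graph has points $(t',c)$ with $t'\le t$ and $c\uparrow N$. It follows that $P\le\overline c$ everywhere. The symmetric argument, based on $\E[(v-p_P)\I_{T\le t+c}]=H(-\infty)-h\le0$, gives a lower bound $P\ge\underline c>v_-$. Let $N\to\infty$. Helly's selection theorem and Lemma~\ref{lem:stab} yield a price function between $\underline c$ and $\overline c$ with $R_P=0$.

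Finally, let $v$ be bounded and $f$ be any log-concave density. Apply the above to Gaussian convolutions $f_n\to f$. The price functions take values in $[v_-,v_+]$, and we pass to the limit in the same way.
\end{proof}

\subsection{The comparison principle}\label{sec:comp}

Assumption~\ref{ass} is in force from here to the end of Section~\ref{sec:reg}.

\begin{definition}
A price function $P$ is a supersolution if $R_P\le0$, $P\ge v_-$, and $P\ge v_+$ on $(u_+,\infty)$. It is a subsolution if $R_P\ge0$, $P\le v_+$, and $P\le v_-$ on $(-\infty,u_-)$.
\end{definition}

Reflection exchanges the two notions. When $f$ and $g$ have full support, only the sign of $R_P$ matters.

\begin{theorem}\label{thm:comp}
Under Assumption~\ref{ass}, let $P_1$ be a subsolution and $P_2$ a supersolution. Then $P_1\le P_2$ at every point where both are continuous.
\end{theorem}

We need two lemmas. The first, proved in Appendix~\ref{app}, shows that the largest gap between $P_1$ and $P_2$ cannot escape to infinity. This is where the tail conditions are used.

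\begin{lemma}\label{lem:tail}
In the setting of Theorem~\ref{thm:comp}, $\limsup\,(P_1(t)-P_2(t))\le0$ as $|t|\to\infty$ along the continuity points of $P_1$.
\end{lemma}

The second lemma regularises supersolutions. A function $Q$ is \emph{locally semiconcave} if, on each bounded interval, $Q(d)-Kd^2/2$ is concave for some $K$. It is \emph{locally semiconvex} if $-Q$ is locally semiconcave.

\begin{lemma}\label{lem:reg}
Let $P$ be a supersolution. Then $P^{r,s}$ is a supersolution for all $r,s\ge0$. For $\theta>0$, the function
\[
P^\theta(d)=\inf_{s>0}\Bigl\{P(d+s)+\frac\theta s\Bigr\}
\]
is a locally semiconcave supersolution, and it decreases to $P(d+)$ as $\theta\downarrow0$. If $P^\theta(t)<P(+\infty)$, then $P^\theta(t)>v_-$, and the slope of $P^\theta$ is bounded below by a positive constant near $t$.
\end{lemma}

\begin{proof}
\emph{Shifts.} Since $P^{r,s}\ge P$, only the sign of $R_{P^{r,s}}$ is at issue. For $E\subset\cU\times\cV$, Lemma~\ref{lem:shift} gives $R_{P^{r,s}}(E^{r,s})\le0$.

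It remains to show that the types with $z_P\notin\cU\times\cV$ for which the integrand of \eqref{eq:shift0} is positive form a null set. Almost all of them satisfy $u_-<u\le d_P$ and $p_P<v<v_+$. As $P$ is a supersolution, it follows that $d_P\le u_+$ and $p_P\ge v_-$. So almost all of them lie in $\cU\times\cV$ and choose a point of $E_0=\{d=u_+\}\cup\{p=v_-\}$. No type in $\cU\times\cV$ with $v<p_P$ chooses a point of $E_0$. Since $R_P\le0$ on $E_0$, the set in question is null.

\emph{Infima.} Let $Q$ be the minimum of finitely many supersolutions $Q_i$. A point $(d,p)\in\Gamma_Q$ belongs to $\Gamma_{Q_i}$ for an index $i$ that minimises $Q_i(d-)$. By Lemma~\ref{lem:contact}, $Q$ is a supersolution. The infimum defining $P^\theta$ can be restricted to rational $s$. So $P^\theta\ge P$ is a decreasing limit of such minima, and it is a supersolution by Lemma~\ref{lem:stab}. Its limit as $\theta\downarrow0$ is clear.

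\emph{Semiconcavity.} For $d$ in a bounded set there is $s_0>0$ such that every $s<s_0$ does worse than $s=1$. For $|d-d_0|<s_0/3$, the value $P^\theta(d)$ is then the infimum of $P(y)+\theta/(y-d)$ over $y\ge d_0+2s_0/3$. These functions of $d$ have second derivatives at most $54\theta/s_0^3$.

\emph{Slope.} If $P^\theta(t)<P(+\infty)$, then for $d$ near $t$ the infimum can be restricted to $s\le s_1$, for some finite $s_1$. So $P^\theta(t)\ge P(t)+\theta/s_1>v_-$. For $d-s_1\le d'<d$, use the shift $s+d-d'$ at $d'$. This gives $P^\theta(d')\le P^\theta(d)-\theta(d-d')/(2s_1^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Suppose that the conclusion fails. Put
\[
P(d)=\sup_{s>0}\Bigl\{P_1(d-s)-\frac\theta s\Bigr\},\qquad Q=P_2^\theta .
\]
By Lemma~\ref{lem:reg} and its reflection, $P\le P_1$ is a locally semiconvex subsolution and $Q\ge P_2$ is a locally semiconcave supersolution. For small $\theta$ we have $\rho=\sup(P-Q)>0$. By Lemma~\ref{lem:tail} and continuity, the supremum is attained at some $t$, and $\{P-Q\ge\rho/2\}\subset[-b,b]$ for some $b$.

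Since $P\le Q$ outside $\cU$, we have $t\in\cU$. Let $c=Q(t)$. Lemma~\ref{lem:tail} gives $c<P(t)\le P_1(+\infty)\le P_2(+\infty)$. So by Lemma~\ref{lem:reg}, $c>v_-$ and $Q$ has slope at least some $\lambda>0$ near $t$. By reflection, $c+\rho=P(t)<v_+$.

For $0<\varepsilon<\rho/2$, define
\[
Q_\varepsilon=Q+\rho-\varepsilon,\qquad P_\varepsilon=\min(P,Q_\varepsilon),\qquad A=\{P>Q_\varepsilon\}\subset[-b,b].
\]
All these price functions are continuous, so we view their mispricing measures as measures in $d$. We show that $-R_{Q_\varepsilon}(A)$ is at most of order $\varepsilon$ and at least of order $\sqrt\varepsilon$. The constants below do not depend on $\varepsilon$.

\medskip\noindent\emph{Step 1: reduction to the average price.} By Lemma~\ref{lem:contact}, $R_{P_\varepsilon}\le R_P$ outside $A$ and $R_{P_\varepsilon}\le R_{Q_\varepsilon}$ on $A$. Also $R_P(A)\ge0$. With $\Omega=[-b-2a,b+2a]$, this gives
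\[
-R_{Q_\varepsilon}(A)\le R_P(\Omega)-R_{P_\varepsilon}(\Omega).
\]
Types with $|u|>b+a$ make the same choice under $P$ and $P_\varepsilon$. The others land in $\Omega$ under both. Since $P_\varepsilon\le P$,
\begin{equation}\label{eq:step1}
-R_{Q_\varepsilon}(A)\le\E\bigl[\bigl(P(d_{P_\varepsilon})-P(d_P)\bigr)\,\I_{|u|\le b+a}\bigr].
\end{equation}

\medskip\noindent\emph{Step 2: the upper bound.} Fix $|u|\le b+a$, and write $d_0=d_P$ and $d_\varepsilon=d_{P_\varepsilon}$. These are non-decreasing functions of $v$ with values in $\Omega$. Choose $K_0$ such that $P(d)+K_0d^2/2$ is convex on a neighbourhood of $\Omega$, and let $\psi$ be its right derivative. Convexity gives
\[
P(d_\varepsilon)-P(d_0)\le k\,(d_\varepsilon-d_0),\qquad k=\psi(d_\varepsilon)-\tfrac12K_0(d_\varepsilon+d_0).
\]
The function $k$ is a difference of two monotone functions of $v$, which are bounded uniformly in $u$ and $\varepsilon$. The density $g$ is bounded and unimodal. So the total variation of $kg$ is at most a constant $K_1$.

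By Lemma~\ref{lem:br}(ii), $d_\varepsilon-d_0$ is the derivative in $v$ of $\pi_{P_\varepsilon}-\pi_P$. Moreover $|\pi_{P_\varepsilon}-\pi_P|\le a\varepsilon$, because $|P_\varepsilon-P|\le\varepsilon$. Integrating by parts,
\[
\int\bigl(P(d_\varepsilon)-P(d_0)\bigr)g\ud v\le-\int(\pi_{P_\varepsilon}-\pi_P)\ud(kg)\le aK_1\varepsilon .
\]
With \eqref{eq:step1}, this yields
\begin{equation}\label{eq:upper}
-R_{Q_\varepsilon}(A)\le aK_1\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 3: many types land near $t$ under $Q$.} Choose $K>0$ such that $Q(d)-Kd^2/2$ is concave near $t$. Take $0<\eta<\lambda/(5K)$ so small that this property and the slope bound hold on $[t-5\eta,t+5\eta]\subset\cU$, and that $J=[c-2\lambda\eta,c-\lambda\eta]\subset\cV$. We claim that for $0<\delta\le\eta$,
\begin{equation}\label{eq:mass}
\mathrm{Leb}\bigl\{(u,v)\in[t,t+3\eta]\times J:\ d_Q\in(t,t+\delta]\bigr\}\ge\lambda\eta\delta .
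\end{equation}

A type with $u\ge t$ and $v\in J$ does not buy. She lands at a point $d$ with $Q(d)\ge v$, so $d\ge t-2\eta$. Let $Z$ be the set of such types who land at $d\le t$. Suppose that one of them sells $w=u-d>0$. Selling slightly less does not raise her penalty, so for small $e>0$,
\[
w\,(Q(d)-v)\ge(w-e)\,(Q(d)+\lambda e-v).
\]
Letting $e\downarrow0$ gives $\lambda w\le Q(d)-v\le2\lambda\eta$. Hence $Z\subset[t,t+2\eta]\times J$.

Let $(u,v)\in Z$. Both $(u,v)$ and $(u+\delta,v)$ sell at most $5\eta$. From a sale of size $w$, the second type earns more than the first by
\[
w\,\bigl(Q(u+\delta-w)-Q(u-w)\bigr).
\]
This quantity does not involve the penalty. It is Lipschitz in $w\in[0,5\eta]$, with derivative at least $(\lambda-Kw)\delta>0$. So the second type sells at least as much as the first, and she lands at or below $t+\delta$.

The types in $[t,t+\delta)\times J$ also land at or below $t+\delta$. Together with $Z+(\delta,0)$, they form a subset of $[t,t+3\eta]\times J$ of measure $\mathrm{Leb}(Z)+\lambda\eta\delta$. Those that are not in $Z$ land in $(t,t+\delta]$. This proves \eqref{eq:mass}.

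\medskip\noindent\emph{Step 4: the lower bound.} The function $P-Q$ is locally semiconvex and has a maximum at $t$. So $P(d)-Q(d)\ge\rho-K_2(d-t)^2$ near $t$, for some $K_2>0$. For small $\varepsilon$, the set $A$ therefore contains $(t,t+\delta]$ with $\delta=\sqrt{\varepsilon/(2K_2)}$.

Both $Q$ and $Q_\varepsilon$ are supersolutions. Lemma~\ref{lem:shift}, with $s=0$ and $r=\rho-\varepsilon$, gives
\[
-R_{Q_\varepsilon}(A)\ge-R_{Q_\varepsilon}((t,t+\delta])\ge\E\left[|v-p_Q|\,\left|\frac{g(v+r)}{g(v)}-\frac{g(p_Q+r)}{g(p_Q)}\right|\,\I_{t<d_Q\le t+\delta}\right].
\]
For the types counted in \eqref{eq:mass} we have $v\le c-\lambda\eta$ and $p_Q\ge c$. The difference of ratios is then at least
\[
\frac{g(c-\lambda\eta+r)}{g(c-\lambda\eta)}-\frac{g(c+r)}{g(c)} .
\]
This has a positive limit as $\varepsilon\to0$, because $c+\rho\in\cV$ and $\log g$ is strictly concave. The density $f(u)g(v)$ is bounded below on $[t,t+3\eta]\times J$. Hence $-R_{Q_\varepsilon}(A)\ge\gamma\sqrt\varepsilon$ for some $\gamma>0$ and all small $\varepsilon$. This contradicts \eqref{eq:upper}.
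\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Existence is Proposition~\ref{prop:exist}. Let $(X,P)$ be an equilibrium. If $\cU\ne\R$, then $v$ is bounded, and we reset $P$ to $v_+$ on $(u_+,\infty)$ and to $v_-$ on $(-\infty,u_-)$. By Lemma~\ref{lem:eq}, this only worsens orders that are almost never chosen, so the pair is still an equilibrium. Now $P$ is both a subsolution and a supersolution. By Theorem~\ref{thm:comp}, any two such price functions have the same completed graph. By Lemma~\ref{lem:eq}, the strategies agree almost surely.

Let $u$ and $v$ be bounded, and put $a=u_+-u_-$. Under the price function just described, an order of size above $a$ lands outside $[u_-,u_+]$ and loses money. So the equilibrium with limit $a$ remains one without a limit.

Conversely, take an equilibrium without a limit. On $\{u+X>u_+\}$ the IT buys, so $v\ge P(u+X)$, and rational pricing forces equality. Both $X$ and $0$ are then optimal. Optimal orders are monotone in $v$, so for each $u$ this happens for at most countably many $v$. Sales are symmetric. Thus $|X|\le a$ almost surely, and the pair is the equilibrium with limit $a$. \qed

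\section{Consequences for the regulator}\label{sec:reg}

By Theorem~\ref{thm:main}, each penalty determines the expected profit of the noise traders and the variance left after trading,
\[
G(C)=\E[u(v-p_P)],\qquad\Sigma(C)=\E[(v-p_P)^2].
\]
\citet{CCG} model a limited enforcement budget by a bound $C\le K$. Under such a bound, optimal penalties exist.

\begin{corollary}
Under Assumption~\ref{ass}, if $C_n\to C$ at the continuity points of $C$ in $(-a,a)$, then the equilibrium transaction prices converge in $L^2$. Every continuous function of $(G,\Sigma)$ attains its maximum over the penalties $C\le K$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:exist} and Helly's theorem, every subsequence of the equilibrium price functions has a convergent subsequence. By Lemmas~\ref{lem:eq} and~\ref{lem:stab}, its limit is the unique equilibrium for $C$, and the transaction prices converge almost surely along it. They are conditional expectations of $v\in L^2$, so their squares are uniformly integrable. This gives convergence in $L^2$, and hence convergence of $G$ and $\Sigma$.

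By Helly's theorem again, any sequence of penalties $C_n\le K$ has a pointwise convergent subsequence. It converges in the above sense to the lower semicontinuous version of its limit, which is a penalty bounded by $K$. So the set of attainable pairs $(G,\Sigma)$ is compact.
\end{proof}

The comparison principle also bounds the error made by a regulator who wrongly takes the fundamental to be Gaussian. The true density need not be log-concave, and the bound does not depend on the penalty.

\begin{corollary}
Let $g$ be Gaussian with variance $\sigma^2$, let $(f,g)$ satisfy Assumption~\ref{ass}, and let $P$ be the equilibrium price function. Let $\tilde g$ be a density such that $\log(\tilde g/g)$ is $\gamma$-Lipschitz. Then every equilibrium price function $\tilde P$ for $(f,\tilde g)$ satisfies $|\tilde P-P|\le\gamma\sigma^2$ outside a countable set.
\end{corollary}

\begin{proof}
The density $g_+(v)=g(v-\gamma\sigma^2)$ is proportional to $g(v)e^{\gamma v}$, so $w=g_+/\tilde g$ is non-decreasing. Since $(v-p)w(v)\ge(v-p)w(p)$, the function $\tilde P$ is a subsolution for $(f,g_+)$. The equilibrium for $(f,g_+)$ is $P+\gamma\sigma^2$, and Theorem~\ref{thm:comp} gives the upper bound. The lower bound is symmetric.
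\end{proof}

The choice $\tilde g=g_+$ shows that the bound is attained.

\section{Multiple equilibria without log-concavity}\label{sec:examples}

\subsection{An example with densities}

Let $\epsilon=10^{-3}$. Take $u$ uniform on $[0,\epsilon]\cup[1,1+\epsilon]$, and $v$ uniform on the points within $\epsilon$ of $\pm1$. Let $a=1$ and $C=0.6\,\I_{x\ne0}$.

Let the IT buy one unit if $u\le\epsilon$ and $v>0$, and not trade otherwise. Rational pricing requires the price $-1$ on $[0,\epsilon]$ and $1/3$ on $[1,1+\epsilon]$. Set
\[
P=-1\ \text{on }[0,0.3],\qquad P=-0.15\ \text{on }(0.3,0.56],\qquad P=1/3\ \text{on }(0.56,1+\epsilon],
\]
with $P=v_-$ to the left and $P=v_+$ to the right.

A type with $u\le\epsilon$ and $v>0$ earns at least $0.665$ before the fine by buying one unit. She earns at most $0.601$ and $0.645$ on the two lower steps. A type with $u\ge1$ and $v<0$ earns at most $0.589$, $0.597$ and $\epsilon$ by selling on the three steps, which is less than the fine. The remaining types can earn at most $2\epsilon$. So this is an equilibrium.

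The market is invariant under $(u,v)\mapsto(1+\epsilon-u,-v)$. Hence there is a second equilibrium, in which the IT only sells. With neither fine nor limit, the same market has a unique equilibrium \citep[Theorem~6.7]{KX}.

\subsection{A continuum of equilibria with Gaussian noise}

Log-concave noise alone does not give uniqueness either. In this example the fundamental has atoms, and we allow the IT to randomise. Let $u$ be standard Gaussian, and let $v=\pm1$ with equal probabilities. Take $a=1/4$ and $C=a\,\I_{x\ne0}$, so that the fine equals the largest gross profit at price zero.

Fix $z\in[1/2,3/2]$ and put $k(u)=\min(f(z),f(u))$. If $v=-1$ and $u\ge a/2$, the IT sells $a$ with probability $k(u)/f(u)$. If $v=1$ and $u\le-a/2$, she buys $a$ with the same probability. Otherwise she does not trade. By Bayes' rule, the price function is odd, vanishes on $[0,a/2]$, and for $d>a/2$ equals
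\[
P(d)=\frac{q(d)}{2-q(d)},\qquad q(d)=\frac{k(d)-k(d+a)}{f(d)} .
\]
We have $q=0$ up to $z-a$. Beyond this point, $q(d)=\min(1,f(z)/f(d))-e^{-ad-a^2/2}\in(0,1)$. So $0\le q'\le z+a$, and $0\le P'\le2(z+a)<1/a$.

By symmetry it is enough to check the type $v=-1$. She never buys, and a sale of size $w$ earns $w(1+P(u-w))$ before the fine. If $u<a/2$, this is at most $a$, so not trading is optimal. If $u\ge a/2$, it increases in $w$, and the best sale has net profit $aP(u-a)$. This is zero for $u\le z$ and positive for $u>z$, as the strategy requires. Each $z$ therefore gives an equilibrium, and the price functions are all different.

\appendix
\section{Additional Proofs: Lemma~\ref{lem:tail}}\label{app}

By reflection, it is enough to let $t\to+\infty$. If $u_+<\infty$, then $P_1\le v_+\le P_2$ beyond $u_+$. So assume $u_+=\infty$. The idea is that prices are nearly flat far out, so that the IT behaves almost as a price taker.

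\subsection{Comparison with a price taker}

Let $\xi(y)$ maximise $xy-C(x)$ over $[-a,a]$, with $\xi(0)=0$. The maximiser is unique for all but countably many $y$. The function $\xi$ is non-decreasing, $y\xi(y)\ge0$, and $\xi(+\infty)=a$ because $C$ is bounded.

Let a price function $P$ be continuous at $t$, and put $c=P(t)$ and $y=v-c$. For almost every type,
\begin{equation}\label{eq:A1}
\begin{aligned}
y>0\ \text{ and }\ d_P>t&\quad\Longrightarrow\quad u+\xi(y)>t,\\
y<0\ \text{ and }\ u+\xi(y)>t&\quad\Longrightarrow\quad d_P>t .
\end{aligned}
\end{equation}
Indeed, let $x=d_P-u$ and $\xi=\xi(y)$. If the first implication fails, then $0\le\xi<x$, the order $\xi$ has price at most $c$, and the order $x$ has price at least $c$. Optimality of $x$ gives $xy-C(x)\ge\xi y-C(\xi)$. So $y$ is one of the countably many exceptions. The second implication is symmetric.

Say that $P$ is \emph{$\eta$-flat} at $t$ if $|P(d)-P(t)|\le(\eta/a)|d-t|$ for $|d-t|\le2a$. In that case, for almost every type,
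\begin{equation}\label{eq:A2}
\begin{aligned}
y>\eta\ \text{ and }\ u\le t<u+\xi(y-\eta)&\quad\Longrightarrow\quad d_P>t,\\
y<-\eta\ \text{ and }\ u+\xi(y+\eta)\le t<u&\quad\Longrightarrow\quad d_P\le t .
\end{aligned}
\end{equation}
Indeed, suppose that the first implication fails, and put $x_0=t-u$ and $\xi=\xi(y-\eta)$. Selling loses money, so $0\le x\le x_0<\xi$. Optimality and flatness give
\[
xy+\eta(x_0-x)-C(x)\ge\xi y-\eta(\xi-x_0)-C(\xi).
\]
So $x$ is a second maximiser for $y-\eta$. Again the second implication is symmetric.

If $P$ increases by at most $\eta/2$ over an interval of length $6a$, then it is $\eta$-flat at some point of the middle third. To see this, apply the Hardy--Littlewood maximal inequality to the Stieltjes measure of $P$ on that interval. The points lying in a subinterval whose mass exceeds $\eta/a$ times its length have measure at most $3(\eta/2)/(\eta/a)<2a$.

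Finally, define
\[
\Lambda_t(c)=\int y\,g(c+y)\,\bar F(t-\xi(y))\ud y .
\]
Let $P_1$ be continuous at $t$, and put $c_1=P_1(t)$. Since $R_{P_1}\ge0$ and prices beyond $t$ are at least $c_1$, we have $\E[(v-c_1)\I_{d_{P_1}>t}]\ge0$. By \eqref{eq:A1},
\begin{equation}\label{eq:A3}
\Lambda_t(c_1)\ge0,\qquad\text{and hence}\qquad\bar F(t+a)\,\E(c_1-v)^+\le\bar F(t-a)\,\E(v-c_1)^+ .
\end{equation}
In particular $c_1<v_+$.

\subsection{Bounded prices}

Suppose that $P_1$ is bounded above. This holds in case (a). By \eqref{eq:A3}, it also holds if $\log f$ is Lipschitz near $+\infty$, since $\bar F(t-a)/\bar F(t+a)$ is then bounded. We must show that $P_1(+\infty)\le P_2(+\infty)$.

Suppose instead that $c_2=P_2(+\infty)<c'<c''<P_1(+\infty)$. The constant price $v_-$ is not a supersolution, so $c_2>v_-$. By \eqref{eq:mlr}, $y\,g(c+y)/g(c)$ is non-increasing in $c\in\cV$ for each $y$. So \eqref{eq:A3} and continuity in $t$ give $\Lambda_t(c'')\ge0$ for all large $t$. For $c\in[c_2,c']$ it follows that
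\begin{equation}\label{eq:A4}
\frac{\Lambda_t(c)}{g(c)}\ge\frac{\Lambda_t(c')}{g(c')}-\frac{\Lambda_t(c'')}{g(c'')}\ge\bar F(t)\int_0^\infty y\left(\frac{g(c'+y)}{g(c')}-\frac{g(c''+y)}{g(c'')}\right)\ud y .
\end{equation}
The last integral is positive, by strict log-concavity.

Take $0<\eta<c'-c_2$. Since $P_2$ converges, it is $\eta$-flat at arbitrarily large points $t$, and there $c=P_2(t)+\eta$ lies in $[c_2,c']$. Put $y=v-c$, and consider the types who land beyond $t$ under $P_2$.

They include those with $y>0$ and $u+\xi(y)>t$. For $u\le t$ this is \eqref{eq:A2}, and for $u>t$ it holds because such types do not sell. These types have $v-p\ge y$. Those who land beyond $t$ with $v<p$ have $u>t$, $y<0$ and $p-v\le|y|$. By \eqref{eq:A2}, they also have $u+\xi(\min(y+2\eta,0))>t$. With $\varphi(y)=\bar F(t-\xi(\min(y,0)))$, the inequality $R_{P_2}\le0$ gives
\[
\int_0^\infty y\,g(c+y)\,\bar F(t-\xi(y))\ud y\le\int_{-\infty}^0|y|\,g(c+y)\,\varphi(y+2\eta)\ud y .
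\]
The function $\varphi$ is non-decreasing, with values in $[0,\bar F(t)]$. So $\int(\varphi(y+2\eta)-\varphi(y))\ud y\le2\eta\bar F(t)$, and
\[
\Lambda_t(c)\le2\eta\,\bar F(t)\,\sup_y|y|\,g(c+y).
\]
For small $\eta$, this contradicts \eqref{eq:A4}.

\subsection{Unbounded prices}

It remains to treat case (c) with $U'(t)\to\infty$. As $0\le U''\le M$, the ratio $\bar F(t)/f(t)$ is of order $1/U'(t)$. Hence, uniformly in $|x|\le a$ and large $t$,
\begin{equation}\label{eq:A5}
\bar F(t-x)\asymp\bar F(t)\,e^{xU'(t)} .
\end{equation}
Suppose that $P_1(t_1)-P_2(t_1)\ge r>0$ along a sequence of continuity points $t_1\to\infty$ of $P_1$. Put $c_1=P_1(t_1)$, $\alpha_1=U'(t_1)$ and $n=\sqrt{\alpha_1}$. Then $n\to\infty$ and $n=O(\sqrt{t_1})$. The symbol $\lesssim$ hides constants that do not depend on $t_1$.

\medskip\noindent\emph{Step 1: a flat point of $P_2$.} For large $c$ we have $\E(v-c)^+\lesssim e^{-mc^2/4}$. So \eqref{eq:A3} and \eqref{eq:A5} give $c_1=O(n)$.

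Fix $0<\eta<\min(r,1)$. Let $k\ge0$ be the first integer such that $P_2$ increases by at most $\eta/2$ over $[t_1-6a(k+1),t_1-6ak]$. Since $P_2(t_1)-P_2(0)=O(n)$, we have $k=O(n)$. Let $t_2$ be a point of this interval at which $P_2$ is $\eta$-flat, and put $c_2=P_2(t_2)$ and $\alpha_2=U'(t_2)$. Then $t_2\to\infty$ and
\begin{equation}\label{eq:A6}
c_1-c_2\ge r+k\eta/2,\qquad0\le\alpha_1-\alpha_2\le6aM(k+1)=O(n).
\end{equation}
As $P_2(0)\le c_2\le c_1$, there is a constant $K$, independent of $\eta$, such that $|W'|\le Kn$ on $[c_2-1,c_1+1]$ for large $t_1$.

\medskip\noindent\emph{Step 2: types with $v$ close to the price are negligible.} Let $L=\inf\{y:\xi(y)\ge a/2\}$, $\kappa=a/(8K)$ and $D=\kappa n$. Define
\[
B(\alpha,c)=\int_L^\infty y\,g(c+y)\,e^{\alpha\xi(y)}\ud y,\qquad
S(\alpha,c)=\int_{-\infty}^{-D}|y|\,g(c+y)\,e^{\alpha\xi(y)}\ud y,
\]
\[
\Delta(\alpha,c)=e^{\alpha a/2}\int_{-D-2}^L|y|\,g(c+y)\ud y .
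\]
Let $\alpha\in\{\alpha_1,\alpha_2\}$ and $c\in[c_2-1,c_1+1]$. By log-concavity, $g(c+y)\le g(c)e^{Kn|y|}$, so
\[
\Delta(\alpha,c)\le g(c)\exp\bigl(5an^2/8+O(n)\bigr).
\]
Now restrict the integral defining $B$ to a fixed unit interval in $(L+1,\infty)$ on which $\xi\ge3a/4$. Using $W''\le M$, we get
\[
B(\alpha,c)\ge g(c)\exp\bigl(3an^2/4-O(n)\bigr).
\]
Hence $\Delta(\alpha,c)=o(B(\alpha,c))$.

\medskip\noindent\emph{Step 3: two inequalities.} By \eqref{eq:A3}, \eqref{eq:A5} and Step~2,
\begin{equation}\label{eq:A7}
S(\alpha_1,c_1)\lesssim B(\alpha_1,c_1)+\Delta(\alpha_1,c_1)\lesssim B(\alpha_1,c_1).
\end{equation}
Next consider the types who land in $(t_2,t_2+a]$ under $P_2$, and put $y=v-c_2-\eta$.

By \eqref{eq:A2}, they include those with $y>L$ and $t_2-\xi(y)<u\le t_2-a/4$. Such a type prefers her order $x$ to the smaller order $t_2-u$, whose price is $c_2$. So $x(v-p)\ge(t_2-u)(v-c_2)$, and $v-p\ge y/4$. By \eqref{eq:A5}, these types contribute at least a constant times $\bar F(t_2)B(\alpha_2,c_2+\eta)$ to $R_{P_2}$.

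Those with $v<p$ have $u>t_2$. By flatness $p\le c_2+\eta$, so $y<0$ and $p-v\le|y|$. The ones with $y\ge-D-2\eta$ contribute at most $\bar F(t_2)\Delta(\alpha_2,c_2+\eta)$ in absolute value. For the others, put $y'=y+2\eta<-D$. Then $|y|\le2|y'|$, and $u+\xi(y')>t_2$ by \eqref{eq:A2}. They contribute at most a constant times $\bar F(t_2)S(\alpha_2,c_2-\eta)$ in absolute value. Since $R_{P_2}\le0$, Step~2 gives
\begin{equation}\label{eq:A8}
B(\alpha_2,c_2+\eta)\lesssim S(\alpha_2,c_2-\eta).
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.} As $c_2+\eta\le c_1$, inequality \eqref{eq:mlr} gives
\[
\frac{B(\alpha_2,c_2+\eta)}{g(c_2+\eta)}\ge e^{-a(\alpha_1-\alpha_2)}\,\frac{B(\alpha_1,c_1)}{g(c_1)} .
\]
For $y<0$ we have $g(c+y)/g(c)=\exp\int_y^0W'(c+w)\ud w$. Since $W''\ge m$,
\[
\frac{S(\alpha_2,c_2-\eta)}{g(c_2-\eta)}\le e^{a(\alpha_1-\alpha_2)-mD(c_1-c_2)}\,\frac{S(\alpha_1,c_1)}{g(c_1)} .
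\]
Also $g(c_2-\eta)\le e^{2\eta Kn}g(c_2+\eta)$. Combining these bounds with \eqref{eq:A6}, \eqref{eq:A7} and \eqref{eq:A8}, we obtain
\[
1\lesssim\exp\Bigl(12a^2M(k+1)-m\kappa n\,(r+k\eta/2)+2\eta Kn\Bigr).
\]
Choose $\eta<m\kappa r/(4K)$. The right-hand side then tends to zero as $n\to\infty$, whatever the value of $k$. This contradiction proves Lemma~\ref{lem:tail}. \qed

\end{document}
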